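\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\ind}{ind}

\title{The least number of saddle points in continuous reformulations\\ of cardinality-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"ammel and Shikhman studied one regularized continuous reformulation of the constraint $\|x\|_0\le s$. They showed that it has $\binom{n-\|\bar x\|_0-1}{n-s-1}$ T-stationary points over each nondegenerate M-stationary point $\bar x$. We determine the least possible number among all regular reformulations with orthogonality type constraints. It is governed by the topology of the fibers, the sets of auxiliary variables compatible with a given $x$. If the fibers are required to be $(r-1)$-connected, the minimum is the above binomial coefficient for $s-\|\bar x\|_0\le r$, and zero otherwise. One explicit reformulation attains it at all points simultaneously. Thus the exponential multiplicity drops to at most $n-s$ with connected fibers, whereas it is unavoidable with contractible ones. The results extend to all shellable sparsity patterns. We also prove that these are exactly the patterns which admit a regular convex reformulation without spurious local minimizers.
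\end{abstract}

{\bf MSC-classification: 90C26, 90C33, 52B22}

\section{Introduction}

This paper deals with the cardinality-constrained optimization problem
\[
\mbox{CCOP}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge0,\quad \|x\|_0\le s .
\]
The function $f$ and the vector-valued functions $h,g$ are of class $C^2$ on $\R^n$, the number $\|x\|_0$ is the size of the support of $x$, and $0\le s\le n-1$.

Burdakov, Kanzow and Schwartz \cite{BKS} eliminated $\|x\|_0$ by means of auxiliary variables. Their continuous reformulation is the case $c=0$, $\varepsilon=0$ of
\[
\begin{array}{rl}
\displaystyle \cR(c,\varepsilon):\quad\min_{x,y}\ f(x)+c^Ty\quad\mbox{s.\,t.}& h(x)=0,\quad g(x)\ge0,\quad \displaystyle\sum_{i=1}^n y_i\ge n-s,\\[2mm]
& x_iy_i=0,\quad 0\le y_i\le1+\varepsilon,\quad i=1,\dots,n.
\end{array}
\]
This is a mathematical program with orthogonality type constraints (MPOC). Both CCOP and MPOC have a Morse theory. The topology of the lower level sets changes at M-stationary points in the first case \cite{LSccop}, and at T-stationary points in the second \cite{LSmpoc}. For $c=0$, $\varepsilon=0$, every T-stationary point is degenerate \cite{LSmpoc}. L\"ammel and Shikhman \cite{LSglobal} therefore chose $c$ with positive, distinct components and $0<\varepsilon\le\frac1{n-s}$. By their main theorem, exactly
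\begin{equation}\label{eq:binom}
\binom{n-\|\bar x\|_0-1}{n-s-1}
\end{equation}
T-stationary points then lie over a nondegenerate M-stationary point $\bar x$. They are nondegenerate and have the index of $\bar x$. In \cite{LSscholtes} the indices are followed further, into the Scholtes-type regularization of $\cR(c,\varepsilon)$.

These results concern one choice of auxiliary constraints and one regularizer. They leave open whether a different choice would produce fewer saddle points. We answer this question by minimizing over all choices. We allow any number of auxiliary variables, any compact set described by $C^2$-constraints on them, and any $C^2$-regularizer. The reformulation is only required to be \emph{regular}, which amounts to preserving the constraint qualification and nondegeneracy. We say that it has \emph{order} $r$ if the auxiliary variables compatible with any feasible $x$ form an $(r-1)$-connected set, the fiber over $x$.

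Our main result (Theorems \ref{thm:lower} and \ref{thm:trunc}, Corollary \ref{cor:ccop}) is that the least number of T-stationary points over $\bar x$, among regular reformulations of order $r$, equals
\[
\binom{n-\|\bar x\|_0-1}{n-s-1}\quad\mbox{if } s-\|\bar x\|_0\le r,\qquad\qquad 0\quad\mbox{if } s-\|\bar x\|_0>r .
\]
A single reformulation attains this minimum for all $f,h,g$ and all $\bar x$, and it preserves indices. It arises from $\cR(c,\varepsilon)$ by adding one separable term to the objective and one inequality. For $r=1$ it has at most $n-s$ T-stationary points over any $\bar x$, and it still retains all nondegenerate minimizers and saddle points of index one.

Convex auxiliary constraints cannot give such a reduction. In fact, \emph{every} regular convex reformulation without spurious local minimizers has exactly the count (\ref{eq:binom}) and preserves indices (Theorem \ref{thm:convex}). The theorem of \cite{LSglobal} is one instance of this. We work throughout with a general family of admissible supports, for which (\ref{eq:binom}) becomes a Betti number. Convex reformulations of the kind just described exist if and only if the family is shellable (Theorem \ref{thm:shell}). Finally, a version of the lower bound holds for reformulations that couple the original and the auxiliary variables arbitrarily (Theorem \ref{thm:coupled}).

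Section 2 introduces sparsity patterns and M-stationarity. Section 3 contains the results and their proofs. Section 4 relates them to earlier work.

We write $[n]=\{1,\dots,n\}$. The coordinate vectors are $e_i$, and we put $e_S=\sum_{i\in S}e_i$ and $e=e_{[n]}$. By $\tilde b_j$ we denote the $j$-th reduced Betti number over $\mathbb Q$; for the empty space, $\tilde b_{-1}=1$. A space is $(-1)$-connected if it is nonempty, and $0$-connected if it is also path-connected.

\section{Cardinality constraints and sparsity patterns}

A \emph{sparsity pattern} is a nonempty family $\Delta$ of subsets of $[n]$ which is closed under taking subsets and whose maximal members, the \emph{facets}, all have $s\le n-1$ elements. In other words, $\Delta$ is a pure simplicial complex. We consider
\[
\mathrm{SP}(\Delta):\quad\min_x\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge0,\quad \supp x\in\Delta .
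\]
CCOP corresponds to $\Delta_{n,s}=\{S\subset[n]\mid |S|\le s\}$. We use its terminology unchanged for every $\Delta$.

\begin{definition}[M-stationarity and M-index, cf. \cite{BKS,LSccop}]
A feasible point $\bar x$ with support $S$ is M-stationary if there are multipliers with
\begin{equation}\label{eq:M}
\nabla f(\bar x)=\sum_p\lambda_p\nabla h_p(\bar x)+\sum_{q:\,g_q(\bar x)=0}\mu_q\nabla g_q(\bar x)+\sum_{i\notin S}\gamma_ie_i,\qquad \mu_q\ge0 .
\end{equation}
It is nondegenerate if the following conditions hold.
\begin{itemize}
\item[] NDM1: the vectors on the right-hand side of (\ref{eq:M}) are linearly independent (CC-LICQ).
\item[] NDM2: all $\mu_q$ in (\ref{eq:M}) are positive.
\item[] NDM3: if $|S|<s$, then $\gamma_i\ne0$ for all $i\notin S$.
\item[] NDM4: the Hessian of the Lagrange function is nonsingular on the orthogonal complement of the vectors in NDM1.
\end{itemize}
Let $QI$ be the number of negative eigenvalues of this restricted Hessian. The M-index of $\bar x$ is $QI+s-|S|$.
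\end{definition}

We shall test reformulations on the \emph{model problem}
\begin{equation}\label{eq:model}
\min_x\ \|x-e\|_2^2\quad\mbox{s.\,t.}\quad\supp x\in\Delta .
\end{equation}
Its M-stationary points are the vectors $e_S$, $S\in\Delta$. They are nondegenerate with $QI=0$, and $e_S$ is a local minimizer if and only if $S$ is a facet.

For $S\in\Delta$ we define the link and its top Betti number by
\[
\lk S=\{T\subset[n]\setminus S\mid S\cup T\in\Delta\},\qquad \beta(S)=\tilde b_{s-|S|-1}(\lk S).
\]
Facets have $\beta(S)=1$. In $\Delta_{n,s}$, the link of a set with $k<s$ elements consists of all subsets of size at most $s-k$ of an $(n-k)$-set. Contracting the star of one vertex leaves a wedge of spheres, one for each $(s-k)$-subset that avoids this vertex. Hence
\begin{equation}\label{eq:beta}
\beta(S)=\binom{n-|S|-1}{s-|S|}=\binom{n-|S|-1}{n-s-1}\qquad\mbox{for }\Delta=\Delta_{n,s}.
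\end{equation}

\begin{definition}[Shelling, see \cite{Bj,Wachs}]
An ordering $F_1,\dots,F_N$ of the facets of $\Delta$ is a shelling if there are sets $R_j\subset F_j$ with the following property: $F_j$ is the first facet containing $S$ if and only if $R_j\subset S\subset F_j$. If a shelling exists, $\Delta$ is called shellable.
\end{definition}

The independent sets of a matroid form a shellable pattern \cite{Bj}. This covers $\Delta_{n,s}$, as well as separate cardinality bounds on disjoint or nested groups of variables. The top reduced Betti number of a shellable complex is the number of $j$ with $R_j=F_j$, see \cite{Bj,Wachs}.

\begin{lemma}[Counting by a shelling]\label{lem:count}
For any shelling of $\Delta$ and any $S\in\Delta$, the number of $j$ with $F_j\setminus R_j\subset S\subset F_j$ is $\beta(S)$.
\end{lemma}

\begin{proof}
The facets of $\lk S$ are the sets $F_j\setminus S$ with $S\subset F_j$. Such a set is the first one containing $T\in\lk S$ if and only if $R_j\subset S\cup T\subset F_j$. So the induced order is a shelling of $\lk S$ with the sets $R_j\setminus S$. Finally, $R_j\setminus S=F_j\setminus S$ is equivalent to $F_j\setminus R_j\subset S$.
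\end{proof}

\section{Regular continuous reformulations}

An MPOC minimizes a function $\Phi$ over a set $X$ given by finitely many equalities, ordinary inequalities of the form ``$\ge0$'', and pairs of constraints $G_iH_i=0$, $H_i\ge0$. All functions are of class $C^2$. At a feasible point, the \emph{active gradients} are the gradients of those equality functions, inequality functions, $G_i$ and $H_i$ which vanish there. MPOC-LICQ means that they are linearly independent. An index $i$ is \emph{biactive} if $G_i$ and $H_i$ both vanish.

\begin{definition}[T-stationarity and T-index, see \cite{LSmpoc}]
A point of $X$ is T-stationary if $\nabla\Phi$ is a linear combination of the active gradients with the following signs. The ordinary inequalities have nonnegative multipliers. For biactive $i$, the multipliers $\gamma_i$ of $G_i$ and $\varrho_i$ of $H_i$ satisfy $\gamma_i=0$ or $\varrho_i\le0$.

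The point is nondegenerate if MPOC-LICQ holds, the active ordinary inequalities have positive multipliers, $\gamma_i\neq0$ and $\varrho_i<0$ for all biactive $i$, and the Hessian of the Lagrange function is nonsingular on the orthogonal complement of the active gradients. Its T-index is the number of negative eigenvalues of this restricted Hessian plus the number of biactive indices.
\end{definition}

Without pairs $(G_i,H_i)$, these are the usual notions for Karush--Kuhn--Tucker (KKT) points \cite{JJT}. We put $X^t=\{u\in X\mid\Phi(u)\le t\}$.

\begin{proposition}[Morse theory for MPOC, see \cite{LSmpoc}]\label{prop:morse}
Suppose that MPOC-LICQ holds on $X$ and that all T-stationary points are nondegenerate.
\begin{itemize}
\item[a)] The local minimizers are the T-stationary points of T-index zero.
\item[b)] Let $X^{t'}$ be compact, and let $t<t'$ not be values of T-stationary points. Then, up to homotopy equivalence, $X^{t'}$ arises from $X^t$ by successively attaching one cell for each T-stationary point with value in $(t,t')$. The dimension of the cell is the T-index.
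\end{itemize}
\end{proposition}

In \cite{LSmpoc} the points are passed one at a time. Equal values are separated in the usual way, by a small perturbation of $\Phi$ which is constant near each of these points.

We now describe the class over which we minimize. For some $d\ge0$, let
\[
Y=\{w=(y,z)\in\R^n\times\R^d\mid a(w)=0,\ b(w)\ge0,\ y\ge0\}
\]
be compact, where $a,b$ are vector-valued $C^2$-functions. Let $\varphi\in C^2(\R^{n+d},\R)$, and put
\[
Z(w)=\{i\in[n]\mid y_i=0\},\qquad Y_S=\{w\in Y\mid S\subset Z(w)\}.
\]
When we optimize over $Y_S$, the conditions $y_i=0$, $i\in S$, are treated as equality constraints.

\begin{definition}[Reformulation]
The pair $(Y,\varphi)$ is a reformulation of $\Delta$ if $Y_S\ne\emptyset$ holds exactly for $S\in\Delta$. It assigns to each instance of $\mathrm{SP}(\Delta)$ the MPOC
\[
\cR(Y,\varphi):\quad\min_{x,w}\ f(x)+\varphi(w)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge0,\quad w\in Y,\quad x_iy_i=0,\ i\in[n],
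\]
with $G_i=x_i$ and $H_i=y_i$. The reformulation has \emph{order} $r$ if all fibers $Y_S$, $S\in\Delta$, are $(r-1)$-connected. It is \emph{convex} if $a$ is affine, $b$ is concave and $\varphi$ is convex. It is \emph{linear} if $a,b,\varphi$ are affine.
\end{definition}

The projection $(x,w)\mapsto x$ maps the feasible set of $\cR(Y,\varphi)$ onto that of $\mathrm{SP}(\Delta)$, and its fiber over $x$ is $Y_{\supp x}$. Every reformulation has order $0$, and a convex one has every order.

We call $w\in Y$ \emph{critical} if there are multipliers with
\begin{equation}\label{eq:crit}
\nabla\varphi(w)=\sum_l\alpha_l\nabla a_l(w)+\sum_{j:\,b_j(w)=0}\nu_j\nabla b_j(w)+\sum_{i\in Z(w)}\varrho_ie_i,\qquad\nu_j\ge0 .
\end{equation}
The signs of the $\varrho_i$ are not restricted.

\begin{definition}[Regularity]
A reformulation is regular if the following conditions hold.
\begin{itemize}
\item[] R1: at every $w\in Y$, the vectors on the right-hand side of (\ref{eq:crit}) are linearly independent.
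\item[] R2: at every critical point, all $\nu_j$ and $\varrho_i$ in (\ref{eq:crit}) are nonzero, and the Hessian of the Lagrange function is nonsingular on the orthogonal complement of the vectors in R1.
\end{itemize}
\end{definition}

A regular reformulation has finitely many critical points. Indeed, let critical points $w^k$ converge to $w$. By R1 their multipliers converge, so $w$ is critical. By R2 the active constraints of $w^k$ and $w$ eventually agree. The nonsingular Hessian then forces $w^k=w$ for large $k$.

For a critical point $w$, let $q(w)$ be the number of negative eigenvalues of the restricted Hessian, and let $Z^-(w)=\{i\in Z(w)\mid\varrho_i<0\}$. For $S\in\Delta$ we set
\[
C(S)=\{w\mbox{ critical}\mid Z(w)\setminus Z^-(w)\subset S\subset Z(w)\},\qquad \ind_S(w)=q(w)+|Z(w)|-|S|.
\]

\begin{lemma}[Splitting]\label{lem:split}
Let $(Y,\varphi)$ be a regular reformulation of $\Delta$, and let $S=\supp\bar x$.
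\begin{itemize}
\item[a)] MPOC-LICQ holds at a feasible point $(\bar x,w)$ if and only if CC-LICQ holds at $\bar x$. If $(\bar x,w)$ is T-stationary, then $\bar x$ is M-stationary.
\item[b)] If $\bar x$ is M-stationary, then $(\bar x,w)$ is T-stationary for all $w\in C(S)$.
\item[c)] If $\bar x$ is also nondegenerate, there are no other T-stationary points over $\bar x$. For $w\in C(S)$, the point $(\bar x,w)$ is nondegenerate with T-index $QI+\ind_S(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
A point $(\bar x,w)$ with $\bar x$ feasible and $w\in Y$ is feasible if and only if $S\subset Z(w)$. Its biactive set is $Z(w)\setminus S$. The active gradients are the vectors in (\ref{eq:M}), lying in the $x$-space, and those in (\ref{eq:crit}), lying in the $w$-space. So T-stationarity consists of (\ref{eq:M}), (\ref{eq:crit}) and
\begin{equation}\label{eq:sign}
\gamma_i=0\quad\mbox{or}\quad\varrho_i\le0\qquad\mbox{for all }i\in Z(w)\setminus S .
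\end{equation}
Together with R1, this proves a) and b).

Let $\bar x$ be nondegenerate. If there is a biactive index, then $|S|<|Z(w)|\le s$, and NDM3 gives $\gamma_i\ne0$ for all $i\notin S$. By R2, condition (\ref{eq:sign}) is therefore equivalent to $Z(w)\setminus S\subset Z^-(w)$, that is, to $w\in C(S)$. The conditions on the multipliers in the definition of nondegeneracy follow from NDM2, NDM3 and R2. The restricted Hessian is the direct sum of those in NDM4 and R2. Hence it is nonsingular and has $QI+q(w)$ negative eigenvalues.
\end{proof}

\begin{remark}[Necessity of regularity]
Suppose only that, for the model problem (\ref{eq:model}), $\cR(Y,\varphi)$ satisfies MPOC-LICQ everywhere and has no degenerate T-stationary points. Then $(Y,\varphi)$ is regular. Indeed, MPOC-LICQ at $(0,w)$ gives R1. For critical $w$, the point $(e_{Z(w)},w)$ is T-stationary, and its nondegeneracy gives the conditions on $\nu$ and on the Hessian. If some $\varrho_i$ vanished, $(e_{Z(w)\setminus\{i\}},w)$ would be a degenerate T-stationary point.
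\end{remark}

Our lower bound holds for every sparsity pattern.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $(Y,\varphi)$ be a regular reformulation of $\Delta$ of order $r$. Let $\bar x$ be a nondegenerate M-stationary point with support $S$ and M-index $m$. Then, for $0\le j\le r$, at least $\tilde b_{j-1}(\lk S)$ T-stationary points over $\bar x$ have T-index $QI+j$. In particular, if $s-|S|\le r$, at least $\beta(S)$ of them have T-index $m$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:split}, we have to bound the number of $w\in C(S)$ with $\ind_S(w)=j$. This number does not depend on $f,h,g$, so we may compute with a convenient problem. Put $I=[n]\setminus S$ and $\psi(x)=\sum_{i\in I}(x_i^2-2x_i)$ for $x\in\R^I$. Choose $\tau>0$ with $\tau|\varphi|\le\frac14$ on $Y$, and consider the MPOC
\[
\min\ \Phi(x,w)=\psi(x)+\tau\varphi(w)\quad\mbox{on}\quad X=\{(x,w)\in\R^I\times Y_S\mid x_iy_i=0,\ i\in I\}.
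\]
It has compact lower level sets and satisfies MPOC-LICQ. As in Lemma \ref{lem:split}, its T-stationary points are the pairs $(e_T,w)$ with $T\in\lk S$ and $w\in C(S\cup T)$. They are nondegenerate with T-index $\ind_{S\cup T}(w)$. The value at $(e_T,w)$ differs from $-|T|$ by at most $\frac14$. Thus $\pm\frac12$ are not stationary values, and the T-stationary points between these levels are the pairs $(0,w)$, $w\in C(S)$.

Since $\psi$ is convex and $\Phi(0,w)\le\frac14$, the homotopy $((1-t)x,w)$ retracts $X^{1/2}$ onto $\{0\}\times Y_S$. Therefore
\begin{equation}\label{eq:top}
\tilde b_{j-1}(X^{1/2})=0\qquad\mbox{for } j\le r .
\end{equation}

On $X^{-1/2}$ we have $\psi(x)<0$. So this set is covered by its open subsets $U_i=\{(x,w)\in X^{-1/2}\mid x_i>0\}$, $i\in I$. Let $\emptyset\ne T\subset I$ and $U_T=\bigcap_{i\in T}U_i$. If $(x,w)\in U_T$, then $w\in Y_{S\cup T}$. Conversely, $U_T$ contains $\{e_T\}\times Y_{S\cup T}$, where $\Phi\le-\frac34$.

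For $(x,w)\in U_T$ and $t\in[0,1]$, the vector $x^t=(1-t)x+te_T$ is positive on $T$, and its support lies in that of $x$. Convexity of $\psi$ gives $\Phi(x^t,w)\le-\frac12$. Hence $\{e_T\}\times Y_{S\cup T}$ is a deformation retract of $U_T$. It follows that the nerve of the cover is $\lk S$, and that all nonempty $U_T$ are $(r-1)$-connected.

If the nonempty intersections of a finite open cover have no reduced homology in degrees below $r$, then the space and the nerve have the same reduced homology in degrees below $r$. This is the homological nerve lemma, which follows from the Mayer--Vietoris spectral sequence, cf. \cite[\S15]{BT}. We obtain
\begin{equation}\label{eq:bottom}
\tilde b_{j-1}(X^{-1/2})=\tilde b_{j-1}(\lk S)\qquad\mbox{for }j\le r .
\end{equation}

By Proposition \ref{prop:morse}, $X^{1/2}$ arises from $X^{-1/2}$ by attaching a cell of dimension $\ind_S(w)$ for each $w\in C(S)$. Only a $j$-cell can lower $\tilde b_{j-1}$, and it does so by at most one. Comparing (\ref{eq:top}) with (\ref{eq:bottom}) completes the proof.
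\end{proof}

We next treat convex reformulations. Call a reformulation \emph{faithful} if it creates no spurious local minimizers for the model problem. That is, whenever $(x,w)$ is a local minimizer of $\cR(Y,\varphi)$ for the instance (\ref{eq:model}), the point $x$ is a local minimizer of (\ref{eq:model}). This condition on the minimizers of one instance determines the number and type of the saddle points of all instances.

\begin{theorem}[Exact count for convex reformulations]\label{thm:convex}
For a regular convex reformulation of $\Delta$, the following are equivalent.
\begin{itemize}
\item[(i)] It is faithful.
\item[(ii)] $Z(w)$ is a facet for every critical point $w$.
\item[(iii)] For every instance of $\mathrm{SP}(\Delta)$ and every nondegenerate M-stationary point $\bar x$ with M-index $m$, there are exactly $\beta(\supp\bar x)$ T-stationary points over $\bar x$. All of them are nondegenerate with T-index $m$.
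\end{itemize}
If these conditions hold, then $\Delta$ is shellable.
\end{theorem}

\begin{proof}
Let $S\in\Delta$. By R1 and convexity, the minimizers of $\varphi$ on $Y_S$ are its KKT points on $Y_S$. They form a nonempty convex subset of the finite set of critical points. So there is a unique minimizer $w_S$. For a critical point $w$, the KKT conditions read
\begin{equation}\label{eq:interval}
w=w_S\quad\Longleftrightarrow\quad Z^-(w)\subset S\subset Z(w).
\end{equation}
In particular, $w=w_{Z(w)}$. Moreover $q(w)=0$, because the Lagrange function is convex.

(i)$\Rightarrow$(ii). Let $w$ be critical and $S=Z(w)$. For the model problem, all feasible points $(x',w')$ near $(e_S,w)$ have $\supp x'=S$ and $w'\in Y_S$. As $w=w_S$, the point $(e_S,w)$ is a local minimizer. By (i), $e_S$ is a local minimizer of (\ref{eq:model}). Hence $S$ is a facet.

(ii)$\Rightarrow$(iii). The critical points are now the points $w_F$, one for each facet $F$, and $Z(w_F)=F$. Order the facets by nondecreasing $\varphi(w_F)$. Given $S\in\Delta$, let $F$ be the facet with $w_S=w_F$. For any other facet $F'\supset S$, the point $w_{F'}$ lies in $Y_S$ and differs from $w_S$, so $\varphi(w_F)<\varphi(w_{F'})$. Thus $w_S=w_F$ holds exactly when $F$ is the first facet containing $S$. By (\ref{eq:interval}), the ordering is a shelling with the sets $Z^-(w_F)$. This also proves the last assertion of the theorem. Lemma \ref{lem:count} now gives
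\begin{equation}\label{eq:CS}
|C(S)|=\big|\{F\mbox{ facet}\mid F\setminus Z^-(w_F)\subset S\subset F\}\big|=\beta(S).
\end{equation}
Since $\ind_S(w_F)=s-|S|$, statement (iii) follows from Lemma \ref{lem:split}.

(iii)$\Rightarrow$(i). By Lemma \ref{lem:split} and Proposition \ref{prop:morse}a), a local minimizer for the model problem has the form $(e_S,w)$ and has T-index zero. By (iii), $s-|S|=0$. So $e_S$ is a local minimizer of (\ref{eq:model}).
\end{proof}

\begin{example}[The reformulation $\cR(c,\varepsilon)$]\label{ex:LS}
Let $c$ have positive, distinct components, and let $\varepsilon>0$ satisfy $(n-s-1)\varepsilon<1$. Take $d=0$, $\varphi(y)=c^Ty$ and
\[
Y=\{y\in\R^n\mid e^Ty\ge n-s,\ 0\le y_i\le1+\varepsilon,\ i\in[n]\}.
\]
We have $(n-s-1)(1+\varepsilon)<n-s<(n-s)(1+\varepsilon)$. Hence $Y_S\neq\emptyset$ if and only if $|S|\le s$. It also follows that, if $e^Ty=n-s$, some component lies strictly between its bounds. This gives R1.

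Let $y$ be critical, and let $\nu_0$ be the multiplier of the summation constraint. Any positive component $y_i$ gives $\nu_0\ge c_i>0$, so $e^Ty=n-s$. A component strictly between its bounds has $c_i=\nu_0$, so there is exactly one such component. The active bounds have the nonzero multipliers $\pm(c_i-\nu_0)$, and the orthogonal complement in R2 is trivial. Finally, $e^Ty=n-s$ forces $n-s-1$ components to equal $1+\varepsilon$, so $|Z(y)|=s$. This linear reformulation is therefore regular, and it is faithful by Theorem \ref{thm:convex}.
\end{example}

Shellability is also sufficient, and one additional variable $z$ is enough.

\begin{theorem}[Characterization by shellability]\label{thm:shell}
A sparsity pattern has a faithful regular convex reformulation if and only if it is shellable. In this case it has a faithful regular linear reformulation with $d=1$.
\end{theorem}

\begin{proof}
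Necessity is part of Theorem \ref{thm:convex}. Let $F_1,\dots,F_N$ be a shelling with sets $R_1,\dots,R_N$. Put $y^j=e-e_{F_j}$ and
\[
\ell_j(y)=j-N\sum_{i\in R_j}y_i+\frac1{2n}\Big(\sum_{i\in F_j\setminus R_j}y_i+\sum_{i\notin F_j}(1-y_i)\Big).
\]
Then $\ell_j(y^j)=j$. For $k>j$ we have $\ell_j(y^k)\le j+\frac12<k$. For $k<j$ we have $R_j\not\subset F_k$, and so $\ell_j(y^k)\le j-N+\frac12<k$.

Let $\varphi(y,z)=z$, and consider the polytope in $\R^n\times\R$ given by $y\ge0$ and
\begin{equation}\label{eq:poly}
y_i\le1\ \ (i\in[n]),\qquad \sum_{i\in T}y_i\ge\tfrac12\ \ (T\notin\Delta),\qquad z\ge\ell_j(y)\ \ (j\in[N]),\qquad z\le N+1 .
\end{equation}
It contains $w^j=(y^j,j)$. The constraints active at $w^j$ are $y_i\ge0$ for $i\in F_j$, $y_i\le1$ for $i\notin F_j$, and $z\ge\ell_j(y)$. Their gradients form a basis. The multipliers can be read off from the identity
\begin{equation}\label{eq:ident}
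z-j=(z-\ell_j(y))+\frac1{2n}\sum_{i\notin F_j}(1-y_i)+\frac1{2n}\sum_{i\in F_j\setminus R_j}y_i-N\sum_{i\in R_j}y_i .
\end{equation}
So $w^j$ is critical, all its multipliers are nonzero, $Z(w^j)=F_j$, and $Z^-(w^j)=R_j$.

To obtain R1, we perturb the constant terms in (\ref{eq:poly}) and leave $y\ge0$ unchanged. A linear dependence among constraint gradients must involve a constraint from (\ref{eq:poly}). If all constraints in this dependence are active at one point, the constant terms satisfy a nontrivial linear equation. Hence R1 holds for all perturbations outside finitely many hyperplanes. Choose a sufficiently small perturbation of this kind, and call the resulting polytope $Y$.

The vertices $w^j$ move slightly and keep their active constraints and multipliers. We keep their names. For $T\notin\Delta$ we still have $Y_T=\emptyset$, and $w^j\in Y_S$ whenever $S\subset F_j$. Thus $(Y,\varphi)$ is a reformulation of $\Delta$.

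Let $w$ be critical and $S=Z(w)$. Then $w$ minimizes $z$ on $Y_S$. Choose $j$ with $R_j\subset S\subset F_j$. The perturbed form of (\ref{eq:ident}) expresses $z-\varphi(w^j)$ through the slacks of the constraints active at $w^j$, with the same coefficients. On $Y_S$ its last sum vanishes, and the other terms are nonnegative. They vanish together only at $w^j$. Hence $w=w^j$. This proves R2 and condition (ii) of Theorem \ref{thm:convex}.
\end{proof}

We now construct reformulations which attain the bound of Theorem \ref{thm:lower} for a prescribed order. A concave term in the regularizer turns each biactive index into a direction of negative curvature. At the same time, it sorts the critical values by index. One inequality then removes all critical points of large index and creates no new ones.

Let $(Y,\ell)$ be a faithful regular linear reformulation. After multiplying $\ell$ by a positive number, we may assume $|\ell|\le\frac14$ on $Y$. At each vertex $v$ of the polytope $Y$, the active gradients form a basis. Expanding $\nabla\ell$ in this basis as in (\ref{eq:crit}) gives coefficients $\nu_j(v)$ and $\varrho_i(v)$, which may have any sign. Let $K$ be an upper bound for all $|\varrho_i(v)|$.

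For $u\in\R^{Z(v)}$, let $v(u)$ be the unique point at which $a=0$, the functions $b_j$ active at $v$ vanish, and $y_i=u_i$ for $i\in Z(v)$. It depends continuously on $u$, and $v(0)=v$. So every sufficiently small $\delta>0$ has the following properties.
\begin{itemize}
\item[] D1: every positive $y$-component of a vertex exceeds $n\delta$.
\item[] D2: for every vertex $v$ and every $u\in[0,\delta]^{Z(v)}$, the point $v(u)$ has $b_j>0$ for all $j$ inactive at $v$, and $y_i>\delta$ for all $i\notin Z(v)$.
\item[] D3: $n(K\delta/3)^{3/2}<\frac14$. In particular, $K<3/\delta$.
\end{itemize}
Fix such a $\delta$. With the $C^2$-function $\eta(t)=1-\max\{0,1-t/\delta\}^3$, define
\begin{equation}\label{eq:trunc}
\varphi(w)=\ell(w)+\sum_{i=1}^n\eta(y_i),\qquad Y^{(r)}=\Big\{w\in Y\ \Big|\ \varphi(w)\le n-s+r+\tfrac12\Big\}.
\end{equation}

\begin{theorem}[Optimal reformulation of order $r$]\label{thm:trunc}
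Let $\Delta$ be shellable and let $r\ge0$ be an integer. Start from any faithful regular linear reformulation of $\Delta$. Then $(Y^{(r)},\varphi)$ from (\ref{eq:trunc}) is a regular reformulation of $\Delta$ of order $r$. For every instance of $\mathrm{SP}(\Delta)$ and every nondegenerate M-stationary point $\bar x$ with support $S$ and M-index $m$, the following holds.
\begin{itemize}
\item[a)] If $s-|S|\le r$, there are exactly $\beta(S)$ T-stationary points over $\bar x$. They are nondegenerate, have T-index $m$, and have no biactive indices.
\item[b)] If $s-|S|>r$, there is no T-stationary point over $\bar x$.
\end{itemize}
No regular reformulation of order $r$ has fewer T-stationary points over $\bar x$.
\end{theorem}

\begin{proof}
On $[0,\delta]$, the derivative $\eta'(t)=\frac3\delta(1-t/\delta)^2$ decreases strictly from $3/\delta$ to $0$, and $\eta''<0$ on $[0,\delta)$. For $t\ge\delta$ we have $\eta(t)=1$.

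\emph{Step 1: stationary values.} Let $w=(y,z)\in Y$, and suppose that $\nabla\varphi(w)$ is a linear combination of the gradients active at $w$. The coefficients $\nu_j(w)$ and $\varrho_i(w)$ may have any sign. For inactive constraints we set them to zero.

Put $I=\{i\mid y_i<\delta\}$. On the smallest face of $Y$ containing $w$, minimize the sum of the $y$-components with index in $I$, and let $v$ be an optimal vertex. The minimum is at most $n\delta$, so D1 gives $I\subset Z(v)$. Moreover, every constraint active at $w$ is active at $v$. We have $\nabla\varphi(w)=\nabla\ell+\sum_{i\in Z(v)}\eta'(y_i)e_i$. Comparing coefficients in the basis at $v$ yields
\begin{equation}\label{eq:compare}
\nu_j(w)=\nu_j(v)\quad\mbox{if }b_j(v)=0,\qquad\qquad \varrho_i(w)=\varrho_i(v)+\eta'(y_i)\quad\mbox{if }i\in Z(v).
\end{equation}
If $y_i>0$, then $\eta'(y_i)$ equals $-\varrho_i(v)$ for $i\in Z(v)$, and zero otherwise. In both cases $\eta'(y_i)\le K$, and hence $1-(K\delta/3)^{3/2}\le\eta(y_i)\le1$. From D3, $\eta(0)=0$ and $|\ell|\le\frac14$ we conclude that
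\begin{equation}\label{eq:value}
\big|\varphi(w)-(n-|Z(w)|)\big|<\tfrac12 .
\end{equation}

\emph{Step 2: the critical points of $(Y,\varphi)$.} Let $w$ be critical for $(Y,\varphi)$, and let $v$ be as in Step 1. By (\ref{eq:compare}), all $\nu_j(v)$ are nonnegative. So $v$ is critical for $(Y,\ell)$. In the notation of the proof of Theorem \ref{thm:convex}, $v=w_F$ for a facet $F$.

Condition R2 for $(Y,\ell)$ gives $\nu_j(v)>0$. By (\ref{eq:compare}), every $b_j$ active at $v$ is then active at $w$. Put $B=F\setminus Z(w)$. For $i\in B$, equation (\ref{eq:compare}) and R2 give $\eta'(y_i)=-\varrho_i(v)\ne0$. Therefore $B\subset Z^-(w_F)$, and $w=v(u)$ with
\begin{equation}\label{eq:u}
u_i=0\quad(i\in F\setminus B),\qquad\qquad 0<u_i<\delta,\quad \eta'(u_i)=-\varrho_i(v)\quad(i\in B).
\end{equation}

Conversely, take a facet $F$, the vertex $v=w_F$, and any $B\subset Z^-(w_F)$. Since $K<3/\delta$, system (\ref{eq:u}) has a unique solution $u$. By D2, the point $w=v(u)$ lies in $Y$ and is critical, with the multipliers (\ref{eq:compare}). We recover $F=\{i\mid y_i<\delta\}$ and $B=F\setminus Z(w)$ from $w$. So the critical points correspond bijectively to the pairs $(F,B)$.

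At such a point all active $b_j$ have positive multipliers, and $\varrho_i(w)=\varrho_i(v)+3/\delta>0$ for $i\in Z(w)$. The map $\xi\mapsto(\xi_i)_{i\in B}$ is an isomorphism from the orthogonal complement of the active gradients onto $\R^B$. On this complement, the Hessian of the Lagrange function is the negative definite form $\sum_{i\in B}\eta''(u_i)\xi_i^2$. Thus R2 holds, and
\begin{equation}\label{eq:index}
Z^-(w)=\emptyset,\qquad q(w)=|B|=s-|Z(w)| .
\end{equation}
The critical points with $Z(w)=S$ correspond to the facets $F$ with $F\setminus Z^-(w_F)\subset S\subset F$. By (\ref{eq:CS}), there are exactly $\beta(S)$ of them.

\emph{Step 3: the additional inequality.} Put $\theta=n-s+r+\frac12$, and let $w\in Y$ satisfy $\varphi(w)=\theta$. By (\ref{eq:value}), $\nabla\varphi(w)$ is not in the span of the active gradients of $Y$. Hence $Y^{(r)}$ satisfies R1 at $w$. Also, $w$ is not critical for $(Y^{(r)},\varphi)$, since otherwise $(1+\nu)\nabla\varphi(w)$ would lie in that span for some $\nu\ge0$.

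So the critical points of $(Y^{(r)},\varphi)$ are those of $(Y,\varphi)$ with value below $\theta$. By (\ref{eq:value}), these are the ones with $s-|Z(w)|\le r$. They include all $w_F$, which correspond to $B=\emptyset$. Therefore $Y^{(r)}_S\neq\emptyset$ exactly for $S\in\Delta$, and $(Y^{(r)},\varphi)$ is a regular reformulation.

By (\ref{eq:index}), its set $C(S)$ consists of its critical points with $Z(w)=S$, and they have $\ind_S(w)=s-|S|$. There are $\beta(S)$ such points if $s-|S|\le r$, and none otherwise. Lemma \ref{lem:split} gives a) and b).

\emph{Step 4: the fibers.} Let $S\in\Delta$, and consider the nonlinear program of minimizing $\varphi$ on the polytope $Y_S$. By Step 2, its KKT points are the critical points of $(Y,\varphi)$ with $S\subset Z(w)$. They are nondegenerate with index $s-|Z(w)|$. Those above the level $\theta$ have index at least $r+1$.

By Proposition \ref{prop:morse}b), $Y_S$ arises from $Y_S^{(r)}$, up to homotopy equivalence, by attaching cells of dimension at least $r+1$. Such cells do not change $\pi_k$ for $k\le r-1$. Since $Y_S$ is convex, $Y^{(r)}_S$ is $(r-1)$-connected.

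The final assertion follows from Theorem \ref{thm:lower}.
\end{proof}

For cardinality constraints, all parameters can be given explicitly.

\begin{corollary}[Least number of T-stationary points for CCOP]\label{cor:ccop}
Let $c$ have positive, distinct components. Let $\varepsilon,\delta>0$ satisfy
\[
(1+\varepsilon)\,e^Tc\le\tfrac14,\qquad n\delta+(n-s-1)\varepsilon<1 .
\]
Put $\varphi(y)=c^Ty+\sum_{i=1}^n\big(1-\max\{0,1-y_i/\delta\}^3\big)$, and consider
\[
\begin{array}{rl}
\displaystyle\cR_r:\quad\min_{x,y}\ f(x)+\varphi(y)\quad\mbox{s.\,t.}& h(x)=0,\quad g(x)\ge0,\quad \varphi(y)\le n-s+r+\frac12,\\[1mm]
& e^Ty\ge n-s,\quad x_iy_i=0,\quad 0\le y_i\le1+\varepsilon,\quad i\in[n].
\end{array}
\]
This is a regular reformulation of order $r$. Over a nondegenerate M-stationary point $\bar x$ of CCOP, it has exactly $\binom{n-\|\bar x\|_0-1}{n-s-1}$ T-stationary points if $s-\|\bar x\|_0\le r$, and none otherwise. They are nondegenerate, and their T-index is the M-index of $\bar x$. Their number is the least possible for order $r$, and it never exceeds $\binom{n-s-1+r}{r}$.
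\end{corollary}

\begin{proof}
We apply Theorem \ref{thm:trunc} and (\ref{eq:beta}) to Example \ref{ex:LS}, where now $|c^Ty|\le\frac14$ on $Y$. It remains to check D1--D3.

There are two kinds of vertices. At the first, the summation constraint is inactive and all components lie in $\{0,1+\varepsilon\}$. At the second, it is active and exactly one component lies strictly between its bounds. That component equals $1-(n-s-1)\varepsilon>n\delta$. This gives D1.

Passing from $v$ to $v(u)$ raises at most $s$ zero components by at most $\delta<1$ each. At a vertex of the first kind, this does not decrease the sum. At a vertex of the second kind, it lowers the exceptional component by at most $s\delta$, which leaves it above $\delta$. This gives D2.

Each $\varrho_i(v)$ has the form $c_i$ or $c_i-c_k$, so we may take $K=\frac14$. Then D3 follows from $\delta<1/n$.
\end{proof}

\begin{remark}[What $\cR_r$ retains]
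Suppose that CC-LICQ holds everywhere and that all M-stationary points of CCOP are nondegenerate. This is the generic case, and in it the local minimizers are the points of M-index zero \cite{LSccop}. By Corollary \ref{cor:ccop}, the local minimizers of CCOP and of $\cR_r$ then correspond bijectively, for every $r$. Every saddle point of M-index at most $r$ is represented in $\cR_r$. For $r\ge1$, the projection to $x$ is a closed map with connected fibers. Hence the subsets $\{f\le t\}$ of the two feasible sets have the same number of connected components, for every $t$.
\end{remark}

So far the auxiliary constraints were independent of $f,h,g$, and they were tied to $x$ only by $x_iy_i=0$. The last theorem removes both restrictions. Its connectivity hypothesis involves the full M-index, and it locates the stationary points by their values. Since nonlinear programs are MPOCs, it applies to them as well.

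\begin{theorem}[Lower bound under arbitrary coupling]\label{thm:coupled}
Let the feasible set $M$ of CCOP be compact and satisfy CC-LICQ everywhere. Let $\bar x$ be a nondegenerate M-stationary point with M-index $m$. Choose $\kappa>0$ such that no other M-stationary point has $|f-f(\bar x)|\le4\kappa$, assuming that this is possible.

Consider any MPOC with objective $\Phi$ and compact feasible set $X$ which satisfies MPOC-LICQ everywhere and has only nondegenerate T-stationary points. Suppose that there is a continuous surjection $\pi:X\to M$ with $|\Phi-f\circ\pi|\le\kappa$, whose fibers have no reduced rational \v Cech cohomology in degrees below $m$. Then this MPOC has at least $\binom{n-\|\bar x\|_0-1}{n-s-1}$ T-stationary points of T-index $m$ with $|\Phi-f(\bar x)|<3\kappa$.
\end{theorem}

\begin{proof}
Assume $f(\bar x)=0$. Write $\beta$ for the binomial coefficient, $M^t$ for the lower level sets of CCOP, and $\check H^*$ for rational \v Cech cohomology. By \cite[Theorems 6 and 7]{LSccop}, the homotopy type of $M^t$ does not change between M-stationary values, and passing $\bar x$ attaches $\beta$ cells of dimension $m$. In this proof only, we use these results and Proposition \ref{prop:morse}b) in the relative form provided by stratified Morse theory \cite{GM}: the homotopy equivalences are compatible with the inclusion of the smaller lower level set. Thus the restriction map
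\[
\check H^m(M^{4\kappa},M^{-\kappa})\to\check H^m(M^{\kappa},M^{-4\kappa})
\]
is an isomorphism between spaces of dimension $\beta$.

Choose $t\in(2\kappa,3\kappa)$ such that $\pm t$ are not T-stationary values. The bound on $|\Phi-f\circ\pi|$ gives maps of compact pairs
\[
\big(\pi^{-1}(M^{\kappa}),\pi^{-1}(M^{-4\kappa})\big)\ \hookrightarrow\ (X^t,X^{-t})\ \stackrel{\pi}{\longrightarrow}\ (M^{4\kappa},M^{-\kappa}).
\]
Their composition also factors through $(M^\kappa,M^{-4\kappa})$.

By the Vietoris--Begle theorem \cite[Theorem 6.9.15]{Spanier}, for compact $A\subset M$ the map $\check H^k(A)\to\check H^k(\pi^{-1}(A))$ is bijective for $k<m$ and injective for $k=m$. By the five lemma, $\pi^*$ is injective on $\check H^m(M^\kappa,M^{-4\kappa})$. So the composition above induces a map of rank $\beta$ in degree $m$, and $\dim\check H^m(X^t,X^{-t})\ge\beta$. By Proposition \ref{prop:morse}b), this dimension is at most the number of T-stationary points of T-index $m$ with values in $(-t,t)$.
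\end{proof}

\section{Comparison to the literature}

The closest earlier result is the following. To our knowledge, no such count was known for any other regular reformulation.

\begin{proposition}[Stationary points of $\cR(c,\varepsilon)$, see {\cite[Theorem 2]{LSglobal}}]\label{prop:LS}
Let $c$ have positive, distinct components, and let $0<\varepsilon\le\frac1{n-s}$. Over an M-stationary point $\bar x$ of CCOP, the number of T-stationary points of $\cR(c,\varepsilon)$ is at least (\ref{eq:binom}). If $\bar x$ is nondegenerate, then equality holds, and these points are nondegenerate with the index of $\bar x$.
\end{proposition}

Proposition \ref{prop:LS} follows from Lemma \ref{lem:split}, Theorem \ref{thm:convex} with formula (\ref{eq:CS}), and Example \ref{ex:LS}. The additional condition NDT5 of \cite{LSglobal} asks that $\gamma_i\ne0$ for all $i\notin Z(w)$ whenever a biactive index exists. It was verified in the proof of Lemma \ref{lem:split} for every regular reformulation.

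L\"ammel and Shikhman observed in \cite[Remark 3]{LSglobal} that (\ref{eq:binom}) equals the number of cells attached at $\bar x$ in CCOP. This observation suggested Theorems \ref{thm:lower} and \ref{thm:coupled}. They interpret the exponential multiplicity as the cost of reformulating the cardinality constraint. Our results confirm this for contractible fibers. They also show that the cost can be avoided when connected fibers suffice.

\begin{example}[Total number of saddle points]
Consider the model problem (\ref{eq:model}) for $\Delta_{n,s}$. It has $\binom ns$ minimizers. For $0\le j\le s$, the number of T-stationary points of $\cR(c,\varepsilon)$ with T-index $j$ is
\[
\binom n{s-j}\binom{n-s-1+j}{j}=\binom ns\binom sj\frac{n-s}{n-s+j}.
\]
The reformulation $\cR_r$ has the same numbers for $j\le r$, and no T-stationary points of larger index. So $\cR(c,\varepsilon)$ has at least $(1-s/n)\,2^s$ T-stationary points per minimizer, while $\cR_1$ has at most $s+1$. For $n=20$ and $s=10$, the largest number of T-stationary points over a single $\bar x$ falls from $\binom{19}{9}=92378$ to $10$.
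\end{example}

Several ingredients of our proofs are classical. A linear function on a simple polytope induces a shelling of the boundary of the dual polytope; this is the line shelling of Bruggesser and Mani \cite{BM}. The shelling in Theorem \ref{thm:convex} adapts their idea, and Theorem \ref{thm:shell} supplies a converse in our setting. Concave approximations of the zero norm, such as $\sum_i\eta(y_i)$, are common in sparse optimization \cite{BrM}. We apply one to the auxiliary variables, where it acts like a self-indexing Morse function \cite{Milnor}. A related line of work is that of Levin, Kileel and Boumal \cite{LKB}. They study when a smooth parametrization maps local minimizers and critical points to their counterparts, whereas we count the points in a fiber.

\begin{example}[A pattern without a faithful convex reformulation]
Let $n=4$, and let $\Delta$ have the facets $\{1,2\}$ and $\{3,4\}$. Thus at most one of two groups of variables may be nonzero. This pattern is not shellable. By Theorem \ref{thm:shell}, every regular convex reformulation of it has a spurious local minimizer for (\ref{eq:model}), however many auxiliary variables it uses. More generally, deciding whether a pattern given by its facets has a faithful regular convex reformulation is NP-complete already for $s=3$. This follows from Theorem \ref{thm:shell} and the corresponding result on shellability \cite{GPPTW}.
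\end{example}

\section*{Conclusions}

For cardinality constraints, and for all shellable patterns, the least number of T-stationary points of a regular reformulation is determined by the connectivity required of its fibers. Contractible fibers force the full count $\beta(S)$, and every faithful regular convex reformulation attains it. With fibers that are only $(r-1)$-connected, all T-stationary points over nondegenerate $\bar x$ with $s-\|\bar x\|_0>r$ can be removed, and no further reduction is possible.

For nonshellable patterns, Theorem \ref{thm:lower} still holds, but we do not know when a nonconvex reformulation attains it. The polytope in Theorem \ref{thm:shell} may have exponentially many inequalities, although $\cR_r$ has only $O(n)$ auxiliary constraints. Our results count stationary points; whether $\cR_r$ also speeds up numerical methods remains to be studied.

\end{document}
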